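# The Price of Expiring Task Limits in Bounded Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bounded multi-armed bandit of Tran-Thanh, Stein, Rogers and Jennings, an employer divides a budget $B$ among $N$ workers of unknown quality. They work in parallel, and worker $i$ accepts at most $L_i$ tasks. The bounded ε-first algorithm for this model has regret $O(B^{2/3})$. We determine how far regret can be reduced when the limits *expire*, so that worker $i$ leaves after round $L_i$. Suppose that costs are 1, all limits are at most $L$, and $\max\{L,N\ln^2N\}\le B\le NL/2$. We prove that the minimax expected regret, for the worst such limits, is

$$\Theta\big(\Gamma\sqrt{NB}\big),\qquad \Gamma=1+\frac{\ln(1+NL/B)}{\sqrt{\ln N}}.$$

Without expiry it is $\Theta(\sqrt{NB})$. Thus expiry costs only a constant factor exactly when $NL/B\le\exp(O(\sqrt{\ln N}))$. In the same range, with all limits equal to $L$, the best regret of an ε-first scheme that explores by lockstep elimination is $\Theta(\sqrt{\Gamma NB})$. Our algorithm never recalls a worker, and we also bound its regret for arbitrary costs.

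**Keywords:** Crowdsourcing, multi-armed bandits, task limits, lower bounds, moment matching

## 1. Introduction

An employer who hires experts online must learn their quality while paying them, and no expert can take on unlimited work. Tran-Thanh et al. [21] captured this in the *bounded multi-armed bandit* (MAB). In each round, the employer gives one task to each member of a chosen set of workers, subject to a total budget and individual task limits. Their algorithm explores uniformly and then solves a knapsack problem. They proved a regret bound of $O(B^{2/3})$, and found no gain from exploring by elimination instead.

Index policies improve on this rate, but may keep a worker waiting for most of the project. This is a difficulty when limits reflect the time for which workers are available. An expert who is free for the next fifty hours cannot supply those hours a month later. We therefore ask how far the bound of [21] can be improved when workers do not wait.

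The obstacle is the *marginal value of the budget*. Whether a departing worker is worth hiring depends on whether better workers could absorb all the money later. The employer must judge this from the few samples that the elapsed time allows. Confidence intervals that hold for all workers at once lose a factor $\sqrt{\ln N}$. However, the employer needs only to *count* the better workers, which can be easier than identifying them. The factor $\Gamma$ measures the precision with which they can be counted.

Our contributions are as follows. The first three assume unit costs, limits at most $L$, and $\max\{L,N\ln^2N\}\le B\le NL/2$.

- We construct limits, taking at most two values, on which every policy that respects expiry has worst-case regret $\Omega(\Gamma\sqrt{NB})$. Letting workers stay a constant factor longer does not help.
- For equal limits, even without expiry, every ε-first scheme with lockstep elimination has worst-case regret $\Omega(\sqrt{\Gamma NB})$. This covers the three exploration rules of [21].
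- We match both lower bounds up to universal constants.
- For arbitrary costs $c_i\ge1$ with sum $C$, our algorithm respects expiry and has regret $O(\Gamma\sqrt{BC}+C\ln N)$, with $\max_i c_iL_i$ replacing $L$ in $\Gamma$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 proves the bounds, and Section 6 concludes.

## 2. Related Work

### 2.1. Crowdsourcing and Multi-Armed Bandits

For crowdsourcing with task limits, Rangi and Franceschetti [19] obtain instance-dependent logarithmic regret. Bandits with knapsacks [5] yield square-root bounds that depend on the scarcest resource. With equal costs, an exhausted worker resembles a rested rotting arm, for which $\tilde O(\sqrt{NB})$ regret is known [20]. These methods pull one arm at a time and do not address expiry.

Mortal bandits [9] have expiring arms, but one pull per round and no budget to move between rounds. The parallel plays in [17] have a budget for each round. If costs are 1, all limits equal $L$, and $L$ divides $B$, the semi-bandit algorithm of [2] respects expiry and has regret at most $2\sqrt{2NB}$. Our first lower bound therefore relies on unequal departure times.

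The exploration rules in [21] are uniform sampling, Successive Rejects [3] and Hoeffding Races [18]. Without task limits, elimination attains $O(\sqrt{NB\ln N})$ regret [4]. Lower bounds specific to such methods appear in [12] for asymptotic regret and in [13] for best-arm identification. Our algorithm borrows the exploration bonus of MOSS [1] and the halving step of median elimination [11].

### 2.2. Estimation of Non-Smooth Functionals

Polynomial estimators paired with moment-matching lower bounds originate in [16] and were refined in [6]. The closest statistical results concern sparsity testing [8] and minimum-effect estimation [7] for Gaussian means. In particular, a logarithm divided by the square root of a logarithm already appears in the rates of [8]. We also use two classical devices: polynomial approximation of a step [10] and maximally flat filters [14]. We prove the versions that we need.

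## 3. Model Description

### 3.1. Bounded Multi-Armed Bandits

There are $N\ge3$ workers. Worker $i$ has a known cost $c_i\ge1$, a known integer limit $L_i\ge1$, and i.i.d. rewards in $[0,1]$ with unknown mean $\mu_i$, independent across workers. We may assume $c_iL_i\le B$.

In round $t$, a possibly randomised policy gives one task to each member of a set $S(t)$ and observes their rewards. The total task counts must satisfy $x_i\le L_i$ and $\sum_i c_ix_i\le B$. The *regret* is the largest feasible value of $\sum_i x_i\mu_i$ minus its expectation under the policy. Put

$$C=\sum_i c_i,\quad V=\max_i c_iL_i,\quad \lambda=\ln\Big(1+\frac{NV}{B}\Big),\quad \Gamma=1+\frac{\lambda}{\sqrt{\ln N}}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\ln_+=\max\{\ln,0\}$. Note that $\Gamma\lesssim\sqrt{\ln N}$.

Let $\rho_i=\mu_i/c_i$ be the *density* of worker $i$. For a vector $v$, write $v(\tau)=\sum_{i:\rho_i>\tau}v_i$. If a budget $b$ remains and worker $i$ can still be paid $v_i$, the fractional knapsack value is

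$$W(v,b)=\max\Big\{\sum_i\rho_iy_i:\ 0\le y_i\le v_i,\ \sum_iy_i\le b\Big\}=\int_0^\infty\min\{b,v(\tau)\}\,d\tau. \tag{1}$$

Indeed, the greedy solution $y^*$, which fills workers in decreasing order of density, satisfies $y^*(\tau)=\min\{b,v(\tau)\}$ for all $\tau$. The initial value of $W$ bounds the integer optimum. For unit costs and integer $B$ the two coincide, and the regret equals

$$\mathbb E\int_0^1\ell(\tau)\,d\tau,\qquad \ell(\tau)=\min\Big\{B,\sum_{i:\mu_i>\tau}L_i\Big\}-x(\tau)\ \ge0. \tag{2}$$

### 3.2. Expiring Limits and Races

For an integer $\kappa\ge1$, a policy is *$\kappa$-timely* if $i\in S(t)$ implies $t\le\kappa L_i$. We say *timely* when $\kappa=1$. These are exactly the policies available when limits expire.

A *race* is a policy with $S(1)\supseteq S(2)\supseteq\cdots$. Every race is timely.

A *race with recall* runs a race until a stopping time. It then makes one final allocation, which may include dismissed workers. All three ε-first variants in [21] have this form, except that their Successive Rejects variant may give some workers a head start of one task. Our lower bound permits such a head start.

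## 4. The Counting Race Algorithm

The algorithm dismisses a worker once it estimates that better workers can absorb the remaining budget. We first describe the counting statistic and then the dismissal rule.

### 4.1. Counting Better Workers

We convert each reward $X$ of worker $i$ into a bit that equals 1 with probability $X/c_i$. These bits are i.i.d. with mean $\rho_i$.

Let $N_0$ be a sufficiently large universal constant. For $N\ge N_0$, put

$$D=\Big\lfloor\frac{\ln N}{50}\Big\rfloor,\qquad \gamma=\frac{\lambda+\sqrt{\ln N}}{D},\qquad \eta=\frac1{\ln^2N}.$$

Call the instance *crowded* if $N\ge N_0$ and $\gamma\le1/8$. Otherwise $\Gamma\asymp\sqrt{\ln N}$, and the statistic will not be needed.

For a crowded instance, let $T_D$ be the Chebyshev polynomial and define

$$\Phi(u)=\frac{\int_{-1}^uT_D(1+\gamma^2-z^2)^2\,dz}{\int_{-1}^1T_D(1+\gamma^2-z^2)^2\,dz}=\sum_{j=0}^{4D+1}\Phi_ju^j.$$

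Given $n\ge\ln N$ bits, form $4D+1$ disjoint blocks of size $s=\lfloor n/(4D+1)\rfloor$, and put $h=16\gamma/\sqrt s$. Then $h\lesssim\gamma\sqrt{D/n}\lesssim\Gamma/\sqrt n$.

For a level $\tau\ge0$ we define a statistic $f_\tau$ of the bits. If $\tau+h\ge1$, set $f_\tau=0$. Otherwise let $\tau_0=\tau+h/2$, let $\psi(x)$ be $(x-s\tau_0)/(3\sqrt s)$ clipped to $[-1,1]$, and let $\varphi(\rho)=\mathbb E\,\psi(\mathrm{Bin}(s,\rho))$. Set

$$\zeta_l=\frac{\psi(\text{sum of block }l)-\varphi(\tau_0)}2,\qquad f_\tau=\sum_j\Phi_j\,\zeta_1\cdots\zeta_j.$$

A single value of $f_\tau$ is very noisy, but its expectation is almost a step function of the density.

### 4.2. Knapsack-Based Dismissal

The algorithm has a parameter $n_*\ge1$ and checkpoints $n=1,2,4,\dots$. It maintains a state $(v,b)$ and the active set $A=\{i:v_i>0\}$. At checkpoint $n$, each active worker has just produced three fresh batches of $n$ bits. The checkpoint is *fine* if the instance is crowded and

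$$n\ge n_1:=\max\{\ln N,\ n_*/\ln N\}.$$

Otherwise it is *coarse*.

Let $Y_i$ be the mean of the first batch, and number the active workers so that $Y_1\ge Y_2\ge\cdots$. Put

$$\alpha=\sqrt{\frac{\ln_+(n_*/n)}n},\quad w=\alpha+\sqrt{\frac{\ln N}n},\quad U_p=Y_p+\alpha,$$

$$a_p=\min\{6nc_p,v_p\},\qquad u_p=v_p-a_p.$$

Thus $a_p$ is the cost of employing $p$ until the next checkpoint, and $u_p$ is the capacity then left. We estimate the future capacity of workers better than $p$ in two ways:

$$M'_p=\sum_{q<p}u_q\mathbf 1\{Y_q>U_p+w\},\qquad M''_p=\min\Big\{\sum_{q<p}u_q,\ \sum_{q<p}u_qf_{U_p}(q)-\eta B\Big\}.$$

Here $f_\tau(q)$ is evaluated on the second batch of worker $q$. Set $M_p=\max\{M'_p,M''_p\}$ at fine checkpoints and $M_p=M'_p$ at coarse ones.

**Algorithm 1: Counting Race**

If $B<3C$, stop. Otherwise give each worker $\min\{3,L_i\}$ tasks, and let $(v,b)$ be the remaining capacities and budget. For $n=1,2,4,\dots$, while $b>0$ and $A\ne\emptyset$:

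1. *Optional thinning, for unit costs and equal limits $L$, when $n\ge n_*$.* Rank $A$ by the means of the third batch. If $|A|\le8B/L$, carry out the greedy allocation for these means, rounded down, and stop. Otherwise set $v_i=0$ for all but the top $\lfloor|A|/2\rfloor$ workers.
2. *Dismissal.* Compute the quantities above for the current active set. For $p=1,2,\dots$, set
$$y_p=\min\Big\{a_p,\ \Big(b-\sum_{q<p}y_q-M_p\Big)_+\Big\},$$
stopping at the first index $d$ with $y_d<a_d$. Set $y_p=0$ for $p>d$. If there is no such index, let $d=|A|+1$.
3. *Work.* Starting now, give each worker $p$ a task in each of the next $\lfloor y_p/c_p\rfloor$ rounds. The new state is $b^+=b-\sum_py_p$, with $v_p^+=u_p$ for $p<d$ and $v_p^+=0$ for $p\ge d$.

A worker who stays active works in all $6n$ rounds before the next checkpoint. Hence Algorithm 1 is a feasible race.

## 5. Performance Analysis

We bound the regret of Algorithm 1 in Section 5.1, prove the lower bounds in Section 5.2, and combine them in Section 5.3.

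### 5.1. Regret Bounds of the Counting Race

**Theorem 1.**

*(a) For all costs and limits, Algorithm 1 with $n_*=\max\{1,B/C\}$ and no thinning has regret $\lesssim\Gamma\sqrt{BC}+C\ln N$.*

*(b) For unit costs and equal limits, Algorithm 1 with $n_*=\max\{1,B/(N\Gamma)\}$ and thinning has regret $\lesssim\sqrt{\Gamma NB}+N\ln N$.*

The *loss* of a step that allocates $y$ and moves from $(v,b)$ to $(v^+,b^+)$ is

$$W(v,b)-\sum_i\rho_iy_i-W(v^+,b^+).$$

We use three lemmas.

**Lemma 2.** *Let $\varepsilon_0=4e^{-2D\gamma}/\gamma$. The statistic of Section 4.1 satisfies $|f_\tau|\le3^{4D+2}$. For bits of any mean $\rho\in[0,1]$,*

$$\mathbf 1\{\rho>\tau+h\}-\varepsilon_0\ \le\ \mathbb Ef_\tau\ \le\ \mathbf 1\{\rho>\tau\}+\varepsilon_0.$$

**Lemma 3.** *Condition on the state before Step 2 at checkpoint $n$, and put*

$$C_A=\sum_{i\in A}c_i,\qquad \sigma=\min\{nC_A,\ B^{3/4}(nC_A)^{1/4}\},\qquad \delta=\frac{\min\{1,n/n_*\}}{\sqrt n}.$$

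*Let $\Gamma_n=\Gamma$ at fine checkpoints and $\Gamma_n=\sqrt{\ln N}$ at coarse ones. The expected loss of Steps 2–3 is $\lesssim\sigma(\alpha+\Gamma_n/\sqrt n)+B\delta$.*

**Lemma 4.** *The expected loss of Step 1 at checkpoint $n$ is at most $4B/\sqrt n$.*

**Proof of Lemma 2.** The case $\tau+h\ge1$ is immediate, so assume $\tau+h<1$.

The integrand defining $\Phi$ is at most 1 for $\gamma\le|z|\le1$. For $|z|\le\gamma/2$ we have $1+\gamma^2-z^2\ge\cosh\gamma$, so the integrand is at least $e^{2D\gamma}/4$. Hence $0\le\Phi\le1$ on $[-1,1]$, with $\Phi\le\varepsilon_0$ on $[-1,-\gamma]$ and $\Phi\ge1-\varepsilon_0$ on $[\gamma,1]$.

The Chebyshev coefficients of $\Phi$ have modulus at most 2. By the three-term recurrence, the absolute monomial coefficients of $T_j$ sum to at most $3^j$. Since $|\zeta_l|\le1$, we get $|f_\tau|\le\sum_j|\Phi_j|\le3^{4D+2}$.

Independence of the blocks gives $\mathbb Ef_\tau=\Phi(\mathbb E\zeta_1)$. With $S\sim\mathrm{Bin}(s-1,\rho)$,

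$$\varphi'(\rho)=s\,\mathbb E[\psi(S+1)-\psi(S)]\ge0.$$

Suppose $|\rho-\tau_0|\le h/2$, and note that $h/2\le1/\sqrt s$. By Chebyshev's inequality, $|S-(s-1)\rho|\le\sqrt s$ with probability at least $3/4$. Both $S$ and $S+1$ are then within $3\sqrt s$ of $s\tau_0$, so $\varphi'(\rho)\ge\sqrt s/4$. Consequently $\mathbb E\zeta_1\le-\gamma$ for $\rho\le\tau$, and $\mathbb E\zeta_1\ge\gamma$ for $\rho\ge\tau+h$. □

**Proof of Lemma 3.** The state, and hence its greedy solution $y^*$, does not depend on the first two batches.

*Estimates.* Let $Z=\max_{i\in A}(|Y_i-\rho_i|-w)_+$. Integrating Hoeffding's inequality gives $\mathbb E(\pm(Y_i-\rho_i)-a)_+\le e^{-2na^2}/\sqrt n$ for $a\ge0$. Therefore, for each fixed worker $i$,

$$\mathbb E(\rho_i-U_i)_+\le\delta,\qquad \mathbb EZ\le\delta. \tag{3}$$

Write $\Lambda_p(\tau)=\sum_{q<p}u_q\mathbf 1\{\rho_q>\tau\}$. Since $|Y_q-\rho_q|\le w+Z$ for all $q$, including $q=p$,

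$$\Lambda_{p+1}(U_p+2w+Z)\le M'_p\le\Lambda_p(U_p-Z). \tag{4}$$

At a fine checkpoint, $\lambda\le(\ln N)/400$. For $N_0$ large, this gives $V\le BN^{-0.99}\le\eta B$. Also $|f_\tau|\le N^{0.1}$, and

$$\varepsilon_0\sum_qu_q\le\varepsilon_0e^\lambda B\le4\sqrt{\ln N}\,e^{-2\sqrt{\ln N}}B\le\eta B/2.$$

Condition on the first batch. Let $G$ be the event that every sum $\sum_{q<p}u_qf_{U_p}(q)$ is within $\eta B/2$ of its mean. Hoeffding's inequality gives $P(G^c)\le2N\exp(-\eta^2N^{0.78}/8)\le\eta$. On $G$, Lemma 2 and $u_p\le\eta B$ give

$$\Lambda_{p+1}(U_p+h)-3\eta B\le M''_p\le\Lambda_p(U_p). \tag{5}$$

At a coarse checkpoint, let $G$ be the sure event. Put $g=h$ if the checkpoint is fine and $G$ holds, and $g=2w+Z$ otherwise.

*Decomposition.* Let $r$ be the last index with $y_r>0$. It exists because $M_1=0$, and $r\in\{d-1,d\}$. The dismissal rule ensures

$$v^+(\tau)=\Lambda_d(\tau)\le\Lambda_{r+1}(\tau),\qquad b^+\ge M_r,\qquad b^+\le M_d\ \text{ if }d\le|A|. \tag{6}$$

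Let $\theta=\sup(\{0\}\cup\{\tau\ge0:v^+(\tau)\ge b^+\})$, possibly infinite, and let $\theta'=\min\{\theta,U_r+g\}$. By (1), the loss is the integral over $\tau\ge0$ of

$$y^*(\tau)-y(\tau)-\min\{b^+,v^+(\tau)\}.$$

For $\tau<\theta'$ the minimum equals $b^+$, so the integrand is at most $\sum_iy_i\mathbf 1\{\rho_i\le\tau\}$. For $\tau>\theta'$ we use $y_i^*\le y_i+v_i^+$, valid for $i<d$. The loss is therefore at most

$$\sum_iy_i(\theta'-\rho_i)_++\sum_{i\ge d}y_i^*(\rho_i-\theta')_++\int_{\theta'}^\infty(v^+(\tau)-b^+)_+\,d\tau. \tag{7}$$

*First term.* If $y_i>0$, then $\theta'\le U_i+g$. So this term is at most $\sum_iy_i|Y_i-\rho_i|+(\alpha+g)\sum_iy_i$. We have $\sum_iy_i\le\min\{6nC_A,B\}\lesssim\sigma$. By Hölder's inequality and $\mathbb E(Y_i-\rho_i)^4\le n^{-2}$,

$$\mathbb E\sum_iy_i|Y_i-\rho_i|\le\min\{6nC_A,B\}^{3/4}\Big(\sum_{i\in A}6nc_i\,n^{-2}\Big)^{1/4}\lesssim\frac{\sigma}{\sqrt n}.$$

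Also $g\lesssim\alpha+\Gamma_n/\sqrt n+Z+w\mathbf 1_{G^c}$.

*Second term.* Assume $d\le|A|$. On $G$, (4)–(6) give $b^+\le v^+(U_d-Z)$, so $\theta\ge U_d-Z$. In every case, $b^+\le\sum_{q<d}u_q$, and all $q<d$ have $\rho_q\ge U_d-2w-Z$. Since $U_r\ge U_d$, it follows that

$$\theta'\ge U_d-Z-2w\mathbf 1_{G^c}.$$

As $U_i\le U_d$ for $i\ge d$, the second term is at most

$$\sum_{i\in A}y_i^*(\rho_i-U_i)_++B(Z+2w\mathbf 1_{G^c}).$$

*Third term.* The integrand vanishes for $\tau>\theta$. By (4) and (6), it also vanishes for $\tau\ge U_r+2w+Z$. Thus the term is zero unless the checkpoint is fine, $G$ holds, and $\theta'=U_r+h$. In that case, (5) and (6) bound it by $3\eta B(2w+Z)$.

At fine checkpoints, $w\le2\sqrt{(\ln N)/n}$ and $\delta\ge1/(\sqrt n\ln N)$, so $\eta w\lesssim\delta$. Taking expectations in (7), and using (3) and $P(G^c)\le\eta$, proves the lemma. □

**Proof of Lemma 4.** Let $k=B/L$, and let $Y'_i$ be the mean of the third batch, so that $\mathbb E|Y'_i-\rho_i|\le1/(2\sqrt n)$.

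If $|A|\le8k$, the greedy allocation for $Y'$ loses at most $L\sum_{i\in A}|Y'_i-\rho_i|$. This has expectation at most $4B/\sqrt n$.

Otherwise, suppose $t$ rounds have passed. Every active worker has capacity $L-t$, and $b\le B-t|A|\le k(L-t)$. Among the retained workers, let $\theta$ be the $\lceil k\rceil$-th largest density and $Y_{\min}$ the smallest estimate. In (1), nothing is lost at levels below $\theta$. At other levels, at most the dismissed part of $y^*(\tau)$ is lost. The loss is thus at most

$$\sum_{i\text{ dismissed}}y_i^*(\rho_i-\theta)_+\le\sum_{i\in A}y_i^*|Y'_i-\rho_i|+B(Y_{\min}-\theta)_+.$$

At least $\lfloor|A|/2\rfloor-k\ge|A|/4$ retained workers have density at most $\theta$. Hence

$$(Y_{\min}-\theta)_+\le\frac4{|A|}\sum_{i\in A}|Y'_i-\rho_i|,$$

and the expected loss is at most $5B/(2\sqrt n)$. □

**Proof of Theorem 1.** If $B<3C$, the regret is below $3C$. Otherwise, by (1), the initial tasks lose at most $3C$. Rounding affects each worker at most once and costs at most $N$ in total. The losses telescope, so it remains to sum Lemmas 3 and 4 over $n=1,2,4,\dots$.

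In case (a), $\sigma\le C\min\{n,n_*^{3/4}n^{1/4}\}$. In case (b), after the $j$-th thinning we have $n<2^jn_*$ and $|A|\le N2^{-j}$, so $\sigma\le C\min\{n,n_*\}$. In both cases,

$$\sum_n\frac\sigma{\sqrt n}\lesssim C\sqrt{n_*},\qquad \sum_n\sigma\alpha\lesssim C\sqrt{n_*},\qquad \sum_nB\delta+\sum_{n\ge n_*}\frac B{\sqrt n}\lesssim\frac B{\sqrt{n_*}}.$$

For $n\ge n_1$ we have $\Gamma_n\lesssim\Gamma$, whether or not the instance is crowded. The earlier checkpoints contribute

$$\sum_{n<n_1}\frac{\sigma\Gamma_n}{\sqrt n}\lesssim C\sqrt{n_1\ln N}\le C(\ln N+\sqrt{n_*}).$$

The regret is therefore $\lesssim C\ln N+\Gamma C\sqrt{n_*}+B/\sqrt{n_*}$. Substituting $n_*$ gives both claims. □

### 5.2. Lower Bounds

In this section costs are 1, rewards are Bernoulli, and $B,L$ are positive integers with

$$\max\{L,\ N\ln^2N\}\le B\le NL/2. \tag{8}$$

We write $k=B/L\in[1,N/2]$ and define $\lambda$ and $\Gamma$ with $V=L$.

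**Theorem 5.** *Assume (8).*

*(a) For every integer $\kappa\ge1$ there are limits, with maximum $L$ and at most two distinct values, on which every $\kappa$-timely policy has worst-case regret $\gtrsim(1+\Gamma/\sqrt\kappa)\sqrt{NB}$.*

*(b) If all limits equal $L$, every race with recall has worst-case regret $\gtrsim\sqrt{\Gamma NB}$.*

The first lemma is a standard bound that handles bounded $\Gamma$. The other two construct crowds that look alike although the marginal value of the budget differs between them.

**Lemma 6.** *If all limits equal $L$, every policy has worst-case regret at least $\sqrt{NB}/192$.*

**Lemma 7.** *For integers $1\le m\le R$, put $\xi=64\sqrt R\,2^{-m}$. There are reals $\nu_j$, $|j|\le2000R$, such that*

$$\sum_j\nu_jj^r=0\quad(0\le r<2R),\qquad \sum_j|\nu_j|\le8^m+\xi,\qquad \sum_{j>0}\big|\nu_j-\mathbf 1\{j=m\}\big|\le\xi.$$

**Lemma 8.** *Suppose that $\Gamma$ exceeds a sufficiently large universal constant. Let $n\ge\lceil2\ln N\rceil$ be an integer, $\Delta=1/(2\sqrt n)$ and $\pi=100k/N$. There is a number $H\asymp\Gamma/\sqrt n$ with $4\Delta\le H\le1/4$, and there are two priors $P_0,P_1$ that assign i.i.d. types to any $N'\in[N/2,N]$ workers, with the following properties.*

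1. *Under both priors, a worker is* plain *(mean $1/2$) with probability at least $1/2$, and* hidden *(mean $1/2+\Delta$) with probability $\pi$. At least $k$ workers are hidden with probability at least $39/40$.*
2. *Under $P_0$, the expected number of non-hidden workers with mean above $1/2$ is at most $k/100$.*
3. *Under $P_1$, at least $k$ workers have mean $1/2+H$ with probability at least $39/40$. The expected number with mean above $1/2$ is at most $201k$.*
4. *The two joint laws of the first $n$ rewards of all these workers are within $1/N$ in total variation.*

**Proof of Lemma 6.** Let $\Delta=\sqrt{N/B}/12$. Independently make each worker *good*, with mean $1/2+\Delta$, with probability $\pi=k/(2N)\le1/4$. Give the others mean $1/2$.

The number $J$ of good workers satisfies $(J-k)_+\le J(J-1)/(2k)$. Hence $\mathbb E\min\{B,LJ\}\ge L(k/2-k/8)=3B/8$.

Let $t_i$ be the total variation distance between the laws of the history when $i$ is good and when it is not. We have $\mathrm{KL}(\frac12,\frac12+\Delta)\le3\Delta^2$. Convexity, the chain rule and Pinsker's inequality give

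$$t_i^2\le\tfrac32\Delta^2\,\mathbb E[x_i\mid i\text{ not good}]\le2\Delta^2\,\mathbb Ex_i.$$

So the average of the $t_i$ is at most $\Delta\sqrt{2B/N}\le1/8$. Since $\mathbb E[x_i\mid i\text{ good}]\le\mathbb Ex_i+Lt_i$, good workers receive at most $\pi B+\pi LN/8\le5B/16$ tasks in expectation. By (2), the regret averaged over the prior is at least $\Delta B/16$. □

**Proof of Lemma 7.** Let $Q(x)=\sum_{i<m}\binom{m-1+i}ix^i$ be the truncated series of $(1-x)^{-m}$, and put $P(z)=(z-1)^mQ(1/z)$. Since $(1-x)^mQ(x)=1+O(x^m)$, the Laurent polynomial $P$ is $z^m$ plus terms with exponents in $(-m,0]$. Since $Q(1)=\binom{2m-1}{m-1}\le4^m$, its absolute coefficients sum to at most $8^m$.

We now remove the low frequencies of $P$. Put

$$s=\frac{2-z-z^{-1}}4,\qquad K(s)=\sum_{i<R}\binom{1999R}is^i(1-s)^{1999R-i},$$

and define $\nu$ by

$$\sum_j\nu_jz^j=P(z)\,(1-K(s)).$$

All exponents have modulus at most $2000R$. The factor $1-K(s)$ is divisible by $s^R$, which has a zero of order $2R$ at $z=1$. This gives the vanishing moments.

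On the unit circle, $s=|z-1|^2/4\in[0,1]$, $0\le K(s)\le1$ and $|P(z)|\le(8\sqrt s)^m$. If $s\le1/256$, then $|PK|\le2^{-m}$. If $s>1/256$, Markov's inequality applied to $2^{-\mathrm{Bin}(1999R,s)}$ gives

$$K(s)\le2^R(1-s/2)^{1999R}\le16^{-R},$$

and again $|PK|\le2^{-m}$. By Parseval and Cauchy–Schwarz, the absolute coefficients of $PK$ sum to at most $\sqrt{4000R+1}\,2^{-m}\le\xi$. The other two claims follow. □

**Proof of Lemma 8.** Take

$$R=\lceil2\ln N\rceil,\qquad m=\lfloor\lambda/5\rfloor\le R,\qquad \omega=\frac1{8000\sqrt{nR}},\qquad H=m\omega.$$

For large $\Gamma$ we have $m/\sqrt R\asymp\Gamma$ and $m\ge16000\sqrt R$. This gives the stated properties of $H$, and $\xi\le10^{-4}$ in Lemma 7.

Make a worker hidden with probability $\pi$. Give it *index $j$*, with mean $1/2+j\omega\in[1/4,3/4]$, with probability $\pi(\nu_j)_+$ under $P_1$ and $\pi(-\nu_j)_+$ under $P_0$. Otherwise make it plain.

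As $\sum_j\nu_j=0$, the probability of being plain is the same under both priors. It is at least $1/2$, because $\pi=100/(e^\lambda-1)$, $8^m\le e^{\lambda/2}$, and $\lambda$ is large. In particular, $\pi\sum_j|\nu_j|\le1$.

The expected counts in properties 2 and 3 are at most $100k\xi$ and $100k(2+\xi)$. The number of hidden workers, and under $P_1$ the number with index $m$, are binomial with mean at least $49k$. Chebyshev's inequality gives the two probability bounds.

For property 4, encode one worker's rewards as signs $e_1,\dots,e_n$. Relative to the uniform law, the mean $1/2+a$ has density $\prod_l(1+2ae_l)$. The difference of the two mixture densities is therefore

$$\sum_{I\subseteq\{1,\dots,n\}}b_{|I|}\prod_{l\in I}e_l,\qquad b_r=\pi\sum_j\nu_j(2j\omega)^r.$$

Here $b_r=0$ for $r<2R$, and $b_r^2\le(R/(4n))^r$. The squared $L^2$ norm of the difference is at most

$$\sum_{r\ge2R}\binom nr\Big(\frac R{4n}\Big)^r\le\sum_{r\ge2R}(e/8)^r\le2e^{-2R}.$$

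The total variation distance is thus at most $N^{-2}$ per worker, and at most $1/N$ in all. □

**Proof of Theorem 5.** Lemma 6 supplies the term $\sqrt{NB}$ in (a), and proves both parts when $\Gamma$ is bounded. So assume that $\Gamma$ exceeds a large universal constant. Then $N$ and $N/k$ are also large. It suffices to bound the regret averaged over one of the two priors.

*(a)* Make $\lfloor N/2\rfloor$ workers *short*, with limit $\lfloor B/N\rfloor\le L$. Their total capacity $B_s$ lies in $[B/6,B/2]$. Give the other workers limit $L$, and apply Lemma 8 to them with $n=\kappa\lfloor B/N\rfloor$. Give every short worker the mean $1/2+H/2$.

Let $F$ be the event that short workers receive at least $B_s/2$ tasks. They have all left after round $n$. So $F$ is determined by the policy's random seed and the first $n$ rewards of each worker, and $|P_0(F)-P_1(F)|\le1/N$.

Suppose $P_1(F)\ge1/2$. With $P_1$-probability at least $1/3$, both $F$ holds and the workers of mean $1/2+H$ have capacity at least $B$. Then $\ell(\tau)\ge B_s/2$ for all $\tau\in(\frac12+\frac H2,\frac12+H)$.

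Otherwise $P_0(F^c)\ge1/2-1/N$. By property 2 and Markov's inequality, with $P_0$-probability at least $1/3$, both $F^c$ holds and at most $k/2$ of the other workers have mean above $1/2+H/4$. For $\tau\in(\frac12+\frac H4,\frac12+\frac H2)$, the capacity above $\tau$ is then at most $B$, and at least $B_s/2$ of it is unused. Again $\ell(\tau)\ge B_s/2$.

In either case, (2) gives regret at least $HB_s/24\gtrsim\Gamma\sqrt{NB/\kappa}$.

*(b)* Apply Lemma 8 to all workers with $n=\lceil B/(N\Gamma)\rceil$. This is allowed because $n\gtrsim\ln^{3/2}N$. Let $T_i$ be the number of tasks that worker $i$ receives before the final allocation. Put $\beta=10^{-8}$, and let $F$ be the event that at least $\beta N$ workers have $T_i\ge n$.

The events $\{T_i\ge n\}$ are determined by the seed and the first $n$ rewards of each worker, even with a head start of one task. Hence $|P_0(F)-P_1(F)|\le1/N$.

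Suppose $P_1(F)\ge1/2$. With $P_1$-probability at least $1/2-1/40-402k/(\beta N)\ge1/3$, the event $F$ holds, at least $k$ workers have mean $1/2+H$, and at most $\beta N/2$ have mean above $1/2$. Then $\ell(\tau)\ge\beta Nn/2$ on $(\frac12,\frac12+H)$. The regret is $\gtrsim NnH\gtrsim\sqrt{\Gamma NB}$.

Otherwise $P_0(F^c)\ge1/2-1/N$, and we show that the hidden workers are mostly missed. Define

$$g_i=\mathbf 1_{F^c}\Big(\mathbf 1\{T_i\ge n\}+\frac{x_i}L\mathbf 1\{T_i<n\}\Big)\in[0,1].$$

Then $x_i\mathbf 1_{F^c}\le Lg_i$ and $\sum_ig_i\le\beta N+k\le2\beta N$. Moreover, $g_i$ depends on worker $i$ only through its first $n$ rewards: if $T_i<n$, no later reward is seen before the final allocation.

For those $n$ rewards, the likelihood ratio of hidden to plain has second moment $(1+4\Delta^2)^n\le e$. By Cauchy–Schwarz,

$$\mathbb E_0[g_i\mid i\text{ hidden}]\le\sqrt{e\,\mathbb E_0[g_i\mid i\text{ plain}]}\le\sqrt{2e\,\mathbb E_0g_i}.$$

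Summing over workers and using concavity,

$$\mathbb E_0\Big[\mathbf 1_{F^c}\sum_{i\text{ hidden}}x_i\Big]\le L\pi N\sqrt{4e\beta}\le B/25.$$

For $\tau\in(\frac12,\frac12+\Delta)$, properties 1 and 2 now give

$$\mathbb E_0\ell(\tau)\ge\mathbb E_0[\mathbf 1_{F^c}\ell(\tau)]\ge B\Big(\frac12-\frac1N-\frac1{40}-\frac1{25}-\frac1{100}\Big)\ge\frac B3.$$

The regret is at least $B\Delta/3\gtrsim\sqrt{\Gamma NB}$. □

### 5.3. Comparison with Unrestricted Policies

To attribute the factor $\Gamma$ to expiry, we need a benchmark without it. The following routine adaptation of MOSS [1] is included only for that purpose.

**Proposition 9.** *For unit costs, integer $B>N$ and any limits, some policy, not necessarily timely, has regret $\lesssim\sqrt{NB}$.*

**Proof.** After $s$ tasks, give worker $i$ the index

$$I_i(s)=\hat\mu_i(s)+2\sqrt{\ln_+(B/(Ns))/s},$$

where $\hat\mu_i(s)$ is its sample mean and $I_i(0)=\infty$. Assign each task to an unexhausted worker of largest index. Let $Z_i=\sup_s(\mu_i-I_i(s))_+$. Lemma 9.3 of [15] gives $P(Z_i>z)\le15N/(Bz^2)$ for $z>0$, so $\mathbb EZ_i\lesssim\sqrt{N/B}$.

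Let $\theta$ be the smallest index at which a task was assigned, capped at 1. The policy and the greedy optimum $x^*$ assign equally many tasks, so the regret is $\mathbb E\sum_i(x_i^*-x_i)(\mu_i-\theta)$.

If $x_i<x_i^*$, worker $i$ was always available, and its term is at most $x_i^*Z_i$. Otherwise its term is at most $x_i(\theta-\mu_i)_+$. For $x_i\ge1$ we have $\theta\le I_i(x_i-1)$, which bounds this by

$$2+|X_i-x_i\mu_i|+2\sqrt{B/N},$$

where $X_i$ is the worker's total reward. Finally, $\mathbb E(X_i-x_i\mu_i)^2\le\mathbb Ex_i$ by orthogonality of martingale increments. Summing over $i$ completes the proof. □

Under (8) we have $N\ln N\le\sqrt{NB}$. Theorems 1 and 5, Lemma 6 and Proposition 9 therefore give the following.

**Corollary 10.** *For unit costs and integers $N,B,L$ satisfying (8), the minimax regret has the following order, with universal constants. Policies know the limits, and the first two rows take the worst case over them.*

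| Policies | Limits | Minimax regret |
|---|---|---|
| All policies | $L_i\le L$ | $\sqrt{NB}$ |
| All timely policies, or only races | $L_i\le L$ | $\Gamma\sqrt{NB}$ |
| Races, with or without recall | $L_i=L$ | $\sqrt{\Gamma NB}$ |

## 6. Conclusions and Future Work

The $B^{2/3}$ guarantee of [21] can be improved to a $\sqrt B$ guarantee without ever keeping a worker waiting. For unit costs in the range (8), we found the worst-case price of doing so. It is constant while the ratio $NL/B$ is at most $\exp(O(\sqrt{\ln N}))$. Beyond that it grows linearly in the logarithm of the ratio, and it reaches order $\sqrt{\ln N}$ when the ratio is a fixed positive power of $N$.

Several questions remain. Our matching lower bounds assume equal costs and $B\ge N\ln^2N$. Theorem 5(a) shows that workers must stay $\Omega(\Gamma^2)$ times longer before regret $O(\sqrt{NB})$ becomes possible, but we have not shown that this much time suffices. Finally, our constants are large, and the counting statistic is used only for extremely large crowds. The results are statements about rates, and a practical version of the statistic is left open.
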